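# Lambda-Policy Iteration with Randomization and Sampled Rollout Lengths: Stability Thresholds and Exponential Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven form of $\lambda$-policy iteration with randomization replaces the $\lambda$ operator by an average of rollouts with independent geometric lengths. We study this unbiased scheme with a lookup table on deterministic discounted problems, where the exact algorithm is known to converge. Fix $\lambda$ and the value iteration probability $p$ in $(0,1)$. For a discount factor $\alpha$ close to one and a growing number $n$ of states, we show that $\Theta((1-\alpha)^{-2}\log n)$ rollouts per state are necessary and sufficient to bound the expected amplification of the initial error uniformly in $n$. With countably infinite states and a bounded number of rollouts per state, the scheme converges in norm with probability one on all problems if and only if $\alpha<(1-\alpha)^{1-p}$. Finally, for every number of rollouts we give a finite problem, independent of $\alpha$, on which the scheme stalls with high probability for a time exponential in $1/(1-\alpha)$.

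## 1. Introduction

The $\lambda$-policy iteration method of Bertsekas and Ioffe (1996) evaluates each greedy policy by a geometric mixture of multistep Bellman operators. Interleaving it at random with value iteration (VI) gives $\lambda$-policy iteration with randomization ($\lambda$-PIR), analyzed for finite policies by Bertsekas (2018). Li, Johansson and Mårtensson (2019) extended its convergence theory to infinite policies, under conditions that do not involve the number of states. They also proposed a data-driven implementation for deterministic systems, in which each sampled state receives its own geometrically distributed rollout length. This device goes back to the geometric sampling of Bertsekas (2012).

Every realization of such an update is a weighted Bellman operator in the sense of Yu and Bertsekas (2012), hence a contraction with the correct fixed point. Its mean is the $\lambda$ operator, and its noise vanishes at the optimal cost. One may therefore hope that the convergence theory extends to the implementation. Earlier work does not decide this. Tsitsiklis (2002) proves convergence of synchronous optimistic policy iteration for finite states and diminishing stepsizes, whereas the stepsize here is one. The bounds of Thiery and Scherrer (2010) and Scherrer (2013) magnify evaluation errors by $(1-\alpha)^{-2}$, which suggests a sample size of order $(1-\alpha)^{-4}\log n$. The counterexamples of Williams and Baird (1993) and Chen (2026) rely on asynchronous or nonuniform updates.

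In this paper, we determine how far the theory extends when the system is deterministic, the representation is exact, and every state is updated at every iteration. With $\lambda,p\in(0,1)$ fixed, our contributions are as follows.

1. For $\alpha$ close to one and $n\to\infty$, the number of rollouts per state needed for stability has exact order $(1-\alpha)^{-2}\log n$ (Theorems 3 and 5). Up to logarithmic factors, the lower bound already holds for $n$ quasi-polynomial in $1/(1-\alpha)$ (Theorem 7).
2. For countably infinite states, we give corresponding series conditions for convergence and for failure. With a bounded number of rollouts, convergence is guaranteed exactly when $\alpha<(1-\alpha)^{1-p}$, whatever that number and $\lambda$ are (Theorems 3 and 8).
3. With $N$ rollouts per state and $\alpha$ close to one, a problem with $\exp(O(N))$ states stalls the method for $\exp(\Omega(1/(1-\alpha)))$ iterations with high probability, even though $TJ_0\le J_0$ (Theorem 9).

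Section 2 defines the algorithm. Section 3 proves the upper bound, and Section 4 the matching lower bounds. Section 5 gives the example with exponential delay, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\eta=1-\alpha$ and $\Lambda=1+1/(1-\lambda)$. The positive constants $c,C,r_0,r_1,s_0,n_0$ and $\alpha_0\in(1/2,1)$ depend only on $\lambda$ and $p$. The values of $c$ and $C$ may change between occurrences.

### 2.1 Deterministic contractive models

A *problem* consists of a finite or countable state space $X$, finite nonempty control sets $U(x)$, a transition map $f$, and a bounded cost $g$. For a bounded function $J$ and a policy $\mu$, let

$$(T_\mu J)(x)=g(x,\mu(x))+\alpha J(f(x,\mu(x))),\qquad (TJ)(x)=\min_\mu (T_\mu J)(x).$$

These operators are monotone $\alpha$-contractions in the sup-norm $\|\cdot\|$, with fixed points $J_\mu$ and $J^*$. A policy is *greedy* for $J$ if $T_\mu J=TJ$. Since $T_\mu$ is affine, it commutes with $T_\mu^{(\lambda)}=(1-\lambda)\sum_{\ell\ge1}\lambda^{\ell-1}T_\mu^\ell$.

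Thus the model assumptions of Li et al. (2019, Section 4) hold. Exact $\lambda$-PIR converges from every bounded $J_0$, and it satisfies $J^*\le J_k\le T^kJ_0$ when $TJ_0\le J_0$.

### 2.2 Sampled $\lambda$-PIR

Fix rollout counts $N(x)\ge1$. Let $\omega_k$ equal $\mathsf V$ with probability $p$ and $\mathsf S$ otherwise. Let the lengths $L_{k,x,i}$ satisfy $\mathbb P(L_{k,x,i}>t)=\lambda^t$ for $t=0,1,\dots$. All these variables are independent. Iteration $k$ selects a policy $\mu^k$ that is greedy for $J_k$ and sets

$$
J_{k+1}(x)=\begin{cases}(TJ_k)(x),&\omega_k=\mathsf V,\\[2pt] \dfrac1{N(x)}\displaystyle\sum_{i=1}^{N(x)}\big(T_{\mu^k}^{L_{k,x,i}}J_k\big)(x),&\omega_k=\mathsf S.\end{cases}\tag{1}
$$

This is Algorithm 1 of Li et al. (2019) with a lookup table, a constant $p$, and prescribed counts in place of randomly drawn starting states. The geometric law is parametrized so that the second line has conditional mean $T^{(\lambda)}_{\mu^k}J_k$. Our results hold for every tie-breaking rule that depends only on the past.

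Put $z_\ell=1+\alpha+\dots+\alpha^{\ell-1}$. At a given iteration, let $F_x(t)$ be the fraction of lengths at $x$ that exceed $t$, and let

$$Z(x)=\sum_{t\ge0}\alpha^tF_x(t)=\frac1{N(x)}\sum_i z_{L_{k,x,i}},\qquad h=\mathbb EZ(x)=\frac1{1-\alpha\lambda}.$$

Then $1\le Z(x)<1/\eta$ and $1<h<\Lambda-1$. We write $Z_k(x)$ for the value computed from the lengths drawn at iteration $k$, whether or not they are used. In statements about a single update $J\mapsto J'$, a VI step is the case in which all lengths are replaced by one.

Let $b=TJ-J$, and let $x=x_0,x_1,\dots$ be the greedy trajectory. Telescoping gives $(T_\mu^\ell J)(x)=J(x)+\sum_{t<\ell}\alpha^tb(x_t)$, so

$$J'(x)=J(x)+\sum_{t\ge0}\alpha^tF_x(t)\,b(x_t).\tag{2}$$

Finally, with $\gamma=(1-\lambda)/(1+\lambda)$, define

$$D(x)=\sum_{t\ge0}\big(|F_x(t)-\lambda^t|-\gamma\lambda^t\big)^+ .$$

**Lemma 1.** *At a state with $N$ rollouts, the following hold.*

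*(a) $\mathbb P(|Z-h|>s)\le2\exp(-cN\min\{s,s^2\})$ for all $s>0$.*

*(b) $\mathbb P(D>s)\le C\exp(-cNs)$ for all $s>0$.*

*(c) If $\alpha\ge1/2$ and $0\le s\le s_0$, then both $\mathbb P(Z\ge h+s)$ and $\mathbb P(Z\le h-s)$ are at least $c\exp(-CNs^2)$.*

*Proof.* Since $0\le z_L\le L$, part (a) is Bernstein's inequality for subexponential variables.

For (b), fix $\theta>0$ with $Q=\mathbb E\exp(\theta L)<\infty$, and put $a=\min\{(1-\lambda)/2,\theta/(4Q)\}$. Let $t_0\ge0$ be the least integer with $\lambda^{t_0}\le as$. The terms of $D$ with $t\ge t_0$ sum to at most $s/2+N^{-1}\sum_i(L_i-t_0)^+$. Moreover,

$$\mathbb E\exp\big(\theta(L-t_0)^+\big)\le1+\lambda^{t_0}Q\le\exp(\theta s/4).$$

Hence their sum exceeds $s$ with probability at most $\exp(-\theta Ns/4)$. By the binomial Chernoff bound, all terms with $t<t_0$ vanish, except with probability at most

$$2\sum_{t<t_0}\exp(-\gamma^2N\lambda^t/3)\le2\sum_{j\ge0}\exp(-y\lambda^{-j}),\qquad y=\gamma^2aNs/3 .$$

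For $y\ge1$ this is at most $C\exp(-y)$. For $y<1$ the claim follows by enlarging $C$.

For (c), let $S_j$ be a sum of $j$ independent copies of $z_L-h$, or of $h-z_L$. The summands have variance at least $\lambda(1-\lambda)/4$ and a bounded fourth moment. Thus $cj\le\mathbb ES_j^2\le Cj$ and $\mathbb ES_j^4\le Cj^2$. Hölder's inequality gives $\mathbb ES_j^+=\frac12\mathbb E|S_j|\ge c\sqrt j$. By the Paley–Zygmund inequality, there are constants $s_0,q>0$ such that $\mathbb P(S_j\ge s_0\sqrt j)\ge q$ for all $j\ge1$. This settles $s=0$.

For $s>0$, divide the samples into at most $1+2Ns^2/s_0^2$ blocks, each of size at most $s_0^2/s^2$. Independently, each block has average at least $s$ with probability at least $q$. ∎

## 3. Convergence of sampled $\lambda$-PIR

As in Tsitsiklis (2002) and Scherrer (2013), we follow the positive part of the Bellman residual. Write

$$B=\|(TJ-J)^+\|,\qquad e=\|J-J^*\|,\qquad \Delta=\sup_x|Z(x)-h|,\qquad D^*=\sup_xD(x).$$

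The point of the next lemma is that $e$ affects the residual only through $D^*$, which is of order $1/N$ rather than $1/\sqrt N$.

**Lemma 2.** *For arbitrary rollout lengths, the values after one update satisfy*

$$B'\le(\alpha+2\Delta)B+8D^*e,\qquad e'\le\alpha e+(h+\Delta)B.$$

*Proof.* By (2) and $TJ'\le T_\mu J'$,

$$(TJ'-J')(x)\le\sum_{t\ge1}\alpha^tc_t\,b(x_t),\qquad c_t=F_{x_1}(t-1)-F_x(t).\tag{3}$$

The coefficients satisfy

$$\sum_{t\ge1}\alpha^tc_t=1+\alpha Z(x_1)-Z(x)\le1-\eta h+2\Delta\le\alpha+2\Delta.$$

Since $1-\gamma=(1+\gamma)\lambda$, we can write

$$c_t=\big[F_{x_1}(t-1)-(1-\gamma)\lambda^{t-1}\big]+\big[(1+\gamma)\lambda^t-F_x(t)\big].$$

Hence $\sum_t(-c_t)^+\le D(x_1)+D(x)\le2D^*$. Also $\|b\|\le2e$, so $0\le B-b\le4e$. Substituting $b=B-(B-b)$ in (3) proves the first bound.

For the second, (2) gives $J'\le TJ+(h+\Delta)B\le J^*+\alpha e+(h+\Delta)B$. In the other direction, $T_\mu^\ell J\ge T^\ell J\ge J^*-\alpha e$ for all $\ell\ge1$. ∎

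**Theorem 3.** *There is $r_0>0$ such that the following holds for all $\alpha\in(0,1)$. If*

$$\sum_{x\in X}\exp\big(-r_0\eta^2N(x)\big)\le\tfrac12,$$

*then for every problem on $X$ and every bounded $J_0$,*

$$\mathbb E\|J_k-J^*\|\le\frac{9\Lambda}{\eta}\Big(1-\frac\eta2\Big)^k\|J_0-J^*\|,$$

*and $J_k\to J^*$ in norm with probability one. For $n$ states, $N(x)\ge r_0^{-1}\eta^{-2}\log(2n)$ suffices.*

*Proof.* Let $r=r_0\eta^2\le1$. For real $j\ge1$, the hypothesis gives $\sum_x\exp(-jrN(x))\le2^{-j}$. Take union bounds over $x$ in Lemma 1(a) and (b), and integrate the tails. This gives $\mathbb E\Delta\le C\sqrt r$ and $\mathbb ED^*\le Cr$. Choose $r_0$ so that

$$\mathbb E\Delta\le\eta/8,\qquad \mathbb ED^*\le\eta^2/(64\Lambda).$$

Put $V=B+\eta e/(4\Lambda)$. At a sampled step, Lemma 2 gives, conditionally on the past,

$$\mathbb EV'\le\Big(\alpha+\frac\eta4+\frac\eta4\Big)B+\Big(\alpha+\frac\eta2\Big)\frac{\eta e}{4\Lambda}=\Big(1-\frac\eta2\Big)V.$$

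At a VI step, $e'\le\alpha e$, and (3) gives $B'\le\alpha B$. Since $B_0\le2e_0$, the stated bound follows. It is summable in $k$, which gives convergence with probability one. ∎

**Remark.** Suppose instead that all states share one list of lengths at each iteration. Then $c_t\ge0$ in (3), so $B'\le\alpha B$ and $e'\le\alpha e+B/\eta$, and every realization converges. With one shared length this is ordinary optimistic policy iteration. The failures below therefore come from drawing lengths separately at different states.

## 4. Instability of sampled $\lambda$-PIR

### 4.1 Trapped cells

Our examples have a *root* $o$, whose only control is a self-loop of cost zero. The other states are partitioned into finite *cells*. Each cell $v$ has a price $g_v>0$ and a parent, which is a cell or the root. From a state of $v$, the controller may *stay*, moving to any state of $v$ at cost $g_v$, or *leave*, moving to any state of the parent at cost zero. Thus $J^*=0$.

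Chains of costly self-loops appear in Bertsekas and Tsitsiklis (1996, Example 6.4), where adversarial errors drive them. Here the errors must be produced by the sampling itself.

Unless stated otherwise, $J_0$ is one at the root and zero elsewhere. Then $\|J_0-J^*\|=1$ and all iterates are nonnegative. Write $J(v)$ and $Z(v)$ for the minima of $J$ and $Z$ over $v$. Call $v$ *trapped* by $J$ if

$$g_v+\alpha J(v)<\alpha J(\text{parent of }v).$$

Call it *$\beta$-trapped* if, in addition, $g_v-\eta J(v)\ge\beta>0$. Every greedy policy $\mu$ stays in a trapped cell. Hence, if $J\ge0$ traps $v$,

$$\|J-J^*\|>g_v,\qquad\|J_\mu-J^*\|\ge g_v/\eta,\tag{4}$$

and $g_v\ge\beta$ if $v$ is $\beta$-trapped.

**Lemma 4.** *Suppose the greedy policy stays at all states of $v$. Let $a=J(v)$, assume $b=g_v-\eta a\ge0$, and let $w\ne v$ have parent $v$.*

*(a) If $d\ge0$ and $g_w\le\alpha(g_v+d)$, then*

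$$J'(v)-J'(w)\ge g_v+(Z(v)-Z(w))b-(Z(w)-1)d.$$

*(b) Suppose $b\ge\beta>0$ and $Z(w)\le z^-\le z^+\le Z(v)$. Put $\rho=z^+(1/z^--\eta)$ and let $0<\varepsilon<\rho\beta$. If*

$$g_w=\alpha\big(g_v+(z^+/z^--1)\beta-\varepsilon\big),\tag{5}$$

*then $w$ is $(\rho\beta-\varepsilon)$-trapped by $J'$.*

*Proof.* On $v$ we have $T_\mu^\ell J=a+z_\ell b$ for $\ell\ge1$, so $J'(v)=a+Z(v)b$. We claim that on $w$,

$$T_\mu^\ell J\le\alpha a+(z_\ell-1)(b+d).$$

For $\ell=1$ this is greediness. For $\ell\ge2$, use $\alpha z_{\ell-1}=z_\ell-1$. A state that leaves has value $\alpha a+(z_\ell-1)b$. By induction, a state that stays has value at most

$$\alpha(b+d+\eta a)+\alpha\big(\alpha a+(z_{\ell-1}-1)(b+d)\big)=\alpha a+(z_\ell-1)(b+d).$$

Therefore $J'(w)\le\alpha a+(Z(w)-1)(b+d)$, and (a) follows.

For (b), take $d=(z^+/z^--1)\beta$. Then $(z^+-z^-)b\ge z^-d$, so (a) gives $J'(v)-J'(w)\ge g_v+d>g_w/\alpha$. Also

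$$g_w-\eta J'(w)\ge(1-\eta z^-)(b+d)-\alpha\varepsilon\ge\rho\beta-\varepsilon.\qquad∎$$

If $g_v\ge\beta$, then (5) gives $g_w\ge\rho\beta-\varepsilon$. Prices defined recursively by (5) are therefore positive.

### 4.2 Finite states

**Theorem 5.** *Let $\alpha\ge\alpha_0$, $n\ge n_0$, and $N(x)\equiv N\le c\eta^{-2}\log n$. There are an $n$-state problem, a function $J_0$ with $\|J_0-J^*\|=1$, and an index $K\le C\log n$ such that, with probability at least $1-n^{-c}$,*

$$\|J_K-J^*\|\ge\tfrac12n^{c\eta},\qquad\|J_{\mu^K}-J^*\|\ge\tfrac1{2\eta}n^{c\eta}.$$

*Proof.* Let $s=A\eta$ and $K=\lfloor c_1\log n\rfloor$, where the constants $A$ and $c_1$ are fixed below. Take $\alpha_0$ large enough that $s\le s_0$ and $\eta h\le1/4$. By Lemma 1(c), there is $M\le C\exp(CNs^2)$ such that a cell with $M$ states has $Z\le h-s$ with probability at least $1/2$.

For each word $\omega\in\{\mathsf V,\mathsf S\}^K$, build a chain of cells $v_0,\dots,v_K$, each the parent of the next. The cell $v_0$ is a singleton with parent $o$ and price $\beta_0=1/2$, so it is $\beta_0$-trapped by $J_0$. The cell $v_{k+1}$ has $M$ states if $\omega_k\omega_{k+1}=\mathsf{SV}$, and one state otherwise. Put

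$$(z_k^+,z_k^-)=\begin{cases}(1,1),&\omega_k=\mathsf V,\\(h,h-s),&\omega_k\omega_{k+1}=\mathsf{SV},\\(h,h),&\text{otherwise.}\end{cases}$$

Let $\rho_k$ be the corresponding factor in Lemma 4(b). Define the prices by (5) with $\varepsilon=\eta\rho_k\beta_k$, so that $\beta_{k+1}=\alpha\rho_k\beta_k$.

Suppose the first $K$ coins spell $\omega$. At a VI step, the conditions on $Z$ in Lemma 4(b) hold automatically. At a sampled step, $v_k$ is a singleton, and we need $Z_k(v_k)\ge h$ and $Z_k(v_{k+1})\le z_k^-$. These are at most $2K$ independent events, each of probability at least a constant $q\in(0,1/2]$. So $v_K$ is $\beta_K$-trapped by $J_K$ with probability at least $q^{2K}$.

Choose $c_1$ so that $(2/q^2)^K\le n^{1/8}$, and attach $\lceil\sqrt n\rceil$ copies of every chain to the root. Whatever the coins are, some copy succeeds except with probability at most $\exp(-n^{3/8})$.

We always have $\rho_k\ge1-\eta h$, and $\rho_k\ge(1+s/h)(1-\eta h)$ at an occurrence of $\mathsf{SV}$. By the Chernoff bound on disjoint pairs of coins, there are at least $p(1-p)K/4$ occurrences, except with probability $\exp(-cK)$. In that case

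$$\beta_K\ge\tfrac12\big(\alpha(1-\eta h)\big)^K(1+A\eta/h)^{p(1-p)K/4}\ge\tfrac12\exp(\eta K),$$

provided $A$ is large and then $\alpha_0$ is close to one. Now (4) gives both bounds.

Finally, if the constant in the hypothesis on $N$ is small, then $M\le Cn^{1/8}$. The construction thus has at most $Cn^{3/4}\log n\le n$ states. Pad it with isolated zero-cost states. ∎

Call a sequence of counts $(N_n)$ *stable* at $\alpha$ if, with $N_n$ rollouts per state, $\mathbb E\|J_k-J^*\|/\|J_0-J^*\|$ is bounded uniformly over $n$, all $n$-state problems, all $J_0\ne J^*$, and all $k$. Theorems 3 and 5 give the following.

**Corollary 6.** *Let $\alpha\ge\alpha_0$. Every sequence with $N_n\ge C\eta^{-2}\log(2n)$ is stable, and every stable sequence satisfies $\liminf_nN_n/\log n\ge c\eta^{-2}$.*

The factor $n^{c\eta}$ is large only when $n$ is exponential in $1/\eta$. The next construction needs far fewer states, because it does not enumerate the coin sequences.

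**Theorem 7.** *Let $\alpha\ge\alpha_0$, let $K\ge1/\eta$ be an integer with $\log^2K\le c/\eta$, and let $N(x)\equiv N\ge C\log^5K$. There are a problem with at most*

$$\exp\big(C\log^5K+C\eta^2N\log^4K\big)$$

*states and a function $J_0$ with $\|J_0-J^*\|=1$ such that, with probability at least $1-1/K$,*

$$\|J_k-J^*\|\ge\tfrac14\exp(\eta k)\qquad\text{for all }k\le K.$$

For example, take $N=K=\lceil\eta^{-2}\rceil$. Then $\exp(O(\log^5(1/\eta)))$ states suffice to amplify the error by $\frac14\exp(1/\eta)$.

*Proof.* We first let one trapped cell produce many. They reach a large cell at different times, so one of them meets the coin pattern $\mathsf{SV}$.

*Step 1: Construction.* Put

$$W=\lceil C_1\log K\rceil,\qquad P=W(W+2)+2,\qquad\sigma=\eta+\sqrt{C_1\log K/N},\qquad s=C_2P\sigma.$$

We choose $C_1$ and then $C_2$ large. The constants in the statement can then make $s$ as small as needed and ensure $P\le K$.

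Take cells $0,\dots,3K$, where $x$ has parent $x-1$ and $-1$ denotes the root. Divide them into consecutive periods of length $P$. The first $P-1$ cells of a period are singletons. The last is *large*, with $M=\lceil C_1\log K/\mathbb P(Z\le h-s)\rceil$ states. Lemma 1(c) gives the stated bound on the size. Set $g_0=1/2$ and

$$g_{x+1}=\begin{cases}\alpha(1+s/(8\Lambda))\,g_x,&x+1\text{ large},\\ \alpha(1-4\sigma)\,g_x,&\text{otherwise.}\end{cases}$$

Let $\nu$ be the mean increment of $\log g_x$ over a period. Then $P\nu\ge s/(16\Lambda)-10P\sigma$, so $\nu\ge C_2\eta/(32\Lambda)\ge\eta$. The total variation of $\log g_x$ over a period is at most $s$. Hence $\hat g_x=\exp(\nu x)/\sqrt2$ satisfies $g_x\le\hat g_x\le2g_x$.

*Step 2: A likely event.* We require the following at all times $k\le2K$.

1. Every singleton has $|Z_k(x)-h|\le\sigma$ and $F_x(1)\ge\lambda/2$ for its drawn lengths.
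2. Every large cell has $Z_k\le h-s$.
3. At least $(1-p)W/2$ of $\omega_k,\dots,\omega_{k+W-1}$ equal $\mathsf S$.
4. If $J_k$ traps at least $W$ singletons of a complete period with last singleton $\bar x$, then one of them, $x$, satisfies $\omega_{k+\bar x-x}\,\omega_{k+\bar x-x+1}=\mathsf{SV}$.

In condition 4, the trapped set is independent of the coins from time $k$ on, and it determines at least $W/2$ disjoint pairs of coins. So each instance fails with probability at most $(1-p(1-p))^{W/2}$. The other conditions are controlled by Lemma 1(a), the choice of $M$, and the Chernoff bound. For large $C_1$, each of the $O(K^2)$ instances fails with probability at most $K^{-4}$. All of them therefore hold with probability at least $1-1/K$, and we work on this event.

*Step 3: A bound on the iterates.* Let $\bar J_x=1+\Lambda\sum_{0\le y\le x}\hat g_y$. We claim that $J_k(x)\le\bar J_x$ for $k\le2K$. A rollout of length $\ell$ from cell $x$ pays at most $z_\ell\hat g_x$ in its first $\ell-1$ moves. The rest of its value is a discounted value of $TJ_k$ at the root or in a cell $y\le x$. By induction, this is at most $\bar J_{x-1}$. Thus $J_{k+1}(x)\le\bar J_{x-1}+\Lambda\hat g_x=\bar J_x$.

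Summing the geometric series gives $\eta\bar J_x\le(4\eta+4\Lambda\eta/\nu)g_x\le g_x/2$. So the number $b$ in Lemma 4 always lies in $[g_x/2,g_x]$.

*Step 4: Advancing by one cell.* If the policy stays in cell $x$ at time $k$, then $x+1$ is trapped at time $k+1$ in each of these cases:

- both cells are singletons;
- $x+1$ is large and $\omega_k=\mathsf S$;
- $x$ is large and $\omega_k=\mathsf V$.

In the first and third cases, Lemma 4(a) with $d=0$ gives $J'(x)-J'(x+1)\ge(1-2\sigma)g_x>g_{x+1}/\alpha$. In the second, take $d=sg_x/(8\Lambda)$ and note that $(s-\sigma)g_x/2>\Lambda d$.

*Step 5: Gaining a trapped cell.* Suppose $x$ is trapped at time $k$ and $x,\dots,x+W+2$ are singletons. We claim that $x+W+1$ or $x+W+2$ is trapped at time $k+W$.

By Step 4, $y=x+i$ is trapped at time $k+i$ for $0\le i\le W$. If for some $i<W$ the policy also stays at $y+1$ or $y+2$ at that time, Step 4 proves the claim. Otherwise it leaves both cells at every such time. Define

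$$\delta_i=\big(J_{k+i}(y+1)-J_{k+i}(y)+g_y\big)^+.$$

With $J=J_{k+i}$, $a=J(y)$ and $b=g_y-\eta a$, direct evaluation of the rollouts gives

$$\begin{aligned}J'(y+1)&=\alpha a+(Z(y+1)-1)b,\\ J'(y+2)&=\alpha^2a+(Z(y+2)-1-\alpha)b+\alpha\big(1-F_{y+2}(1)\big)\big(J(y+1)-a+g_y\big).\end{aligned}$$

Subtracting and using $g_{y+1}=\alpha(1-4\sigma)g_y$, we get

$$\delta_{i+1}\le\big((1-F_{y+2}(1))\delta_i+2\sigma g_y-4\alpha\sigma g_y\big)^+\le\big(1-F_{y+2}(1)\big)\delta_i.$$

So $\delta_i$ never increases, and each sampled step multiplies it by at most $1-\lambda/2$. Step 3 gives $\delta_0\le2g_x/\eta$. By condition 3 and $W\ge C_1\log(1/\eta)$, we have $\delta_W\le\eta g_x<4\sigma g_{x+W}$. This says that $x+W+1$ is trapped.

*Step 6: Crossing a period.* Suppose the first cell of a period is trapped at time $k\le K$. Apply Step 5 $W$ times, each time to the cell most recently obtained, while the earlier ones advance by Step 4. At time $k+W^2$ there are $W+1$ distinct trapped singletons, at offsets between $W^2$ and $P-2$ in the period. By condition 4 and Step 4, one of them passes through the large cell. The first cell of the next period is then trapped at a time between $k+W^2+2\ge k+P/2$ and $k+P$.

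Cell $0$ is trapped at time $0$. Repeating the argument up to time $K$ uses only cells up to $3K$ and times up to $2K$. At each time $k\le K$ it yields a trapped cell $x\ge k$. Now (4) gives $\|J_k-J^*\|>g_x\ge\frac14\exp(\eta k)$. ∎

### 4.3 Infinite states

Let $X=\{1,2,\dots\}$. We say that a realization of (1) *fails* if both $\limsup_k\|J_k-J^*\|$ and $\limsup_k\|J_{\mu^k}-J^*\|$ are positive.

**Theorem 8.** *(a) There is $r_1$ such that, if $\alpha\ge\alpha_0$ and $\sum_x\exp(-r_1\eta^2N(x))=\infty$, then (1) fails with probability one for some bounded $J_0$ and some problem with at most two controls per state.*

*(b) Suppose $\sum_x\exp(-rN(x))=\infty$ for all $r>0$, as is the case when $N(x)=o(\log x)$. If $\alpha<(1-\alpha)^{1-p}$, then $J_k\to J^*$ in norm with probability one for all problems and all bounded $J_0$. Otherwise the conclusion of (a) holds.*

*In both counterexamples, failure also has positive probability from $J_0\equiv1$, which satisfies $TJ_0\le J_0$.*

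*Proof.* We begin with convergence in (b). Let $e^+=\|(J-J^*)^+\|$ and $e^-=\|(J^*-J)^+\|$. A greedy policy satisfies $T_\mu J^*\le TJ+\alpha e^-\le J^*+\alpha(e^++e^-)$. Since also $T_\mu J\le J^*+\alpha e^+$,

$$J^*-\alpha e^-\le T_\mu^\ell J\le J^*+\alpha z_\ell(e^++e^-).$$

Put $\bar\rho_k=\alpha$ if $\omega_k=\mathsf V$, and $\bar\rho_k=\alpha/\eta$ otherwise. Induction gives

$$\|J_k-J^*\|\le(k+1)\|J_0-J^*\|\prod_{j<k}\bar\rho_j.$$

As $\mathbb E\log\bar\rho_k=\log\alpha-(1-p)\log\eta<0$, the strong law of large numbers gives convergence.

In both counterexamples $\alpha>1/2$. In (a), take $z_k^\pm=h\pm A\eta$ with $A$ a large constant. In (b), take $z_k^-=1$ and $z_k^+=z_{k+1}$. Let

$$\pi_k(x)=\mathbb P\big(Z_k(x)\le z_k^-,\ Z_{k+1}(x)\ge z_{k+1}^+\big).$$

Then $\sum_x\pi_k(x)=\infty$ for every $k$. In (a) this follows from Lemma 1(c) with $r_1=2CA^2$. In (b) it follows from $\pi_k(x)\ge((1-\lambda)\lambda^{k+1})^{N(x)}$.

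Choose a root. Partition the other states into finite blocks $I_1,I_2,\dots$ such that $\sum_{x\in I_j}\pi_k(x)\ge1$ for all $k\le j$. Distribute the blocks so that each pair $(y,q)$, with $y\in X$ and $q\in(0,\eta^{-2}]$ rational, receives infinitely many. Each state in those blocks is a singleton cell with parent $y$ and price $q$.

By the second Borel–Cantelli lemma, the following holds with probability one. For all $k,y,q$, infinitely many children $w$ of $y$ with price $q$ satisfy $Z_k(w)\le z_k^-$ and $Z_{k+1}(w)\ge z_{k+1}^+$. Also, the root has a child $v_0$ with price $\beta_0=1/2$ and $Z_0(v_0)\ge z_0^+$. Fix such a realization.

Suppose $v_k$ is $\beta_k$-trapped by $J_k$, with $\beta_k\le1$ and $Z_k(v_k)\ge z_k^+$. Apply Lemma 4(b) with the pair $(z_k^+,z_k^-)$ at a sampled step and $(1,1)$ at a VI step, and call the factor $\rho_k$. Choose $0<\varepsilon\le2^{-k-1}\rho_k\beta_k$ so that the price (5) is rational. That price is at most $\alpha(\eta^{-2}+\eta^{-1})\le\eta^{-2}$. A suitable child $v_{k+1}\ne v_k$ therefore exists, and the induction continues with

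$$\beta_{k+1}=\min\{1,(1-2^{-k-1})\rho_k\beta_k\}.$$

In (a), sampled steps have $\rho_k\ge(1+A\eta/h)(1-\eta h)$. The $\log\rho_k$ are thus i.i.d. with positive mean, if $A$ is large and $\alpha_0$ is close to one. In (b), $\log\rho_k$ differs from $\log\bar\rho_k$ by a summable sequence, and the $\log\bar\rho_k$ are i.i.d., nonconstant, and of nonnegative mean. In either case the partial sums have limit superior $+\infty$ with probability one. Hence $\beta_k=1$ infinitely often, and (4) proves failure.

Finally, let $J_0\equiv1$, and fix a child $v$ of the root with price $q<\alpha^2/2$. With positive probability, iteration $0$ is sampled, all lengths at the root equal one, the lengths at $v$ are so large that $J_1(v)\le q/2$, and $Z_1(v)\ge z_1^+$. Then $v$ is $(q/2)$-trapped by $J_1$, and the induction starts at $k=1$. ∎

In particular, let $\alpha\ge\alpha_0$ and $N(x)=\lceil\kappa\log(2x)\rceil$. Convergence is guaranteed if $\kappa\ge2/(r_0\eta^2)$, and it can fail if $\kappa\le1/(r_1\eta^2)$.

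## 5. Exponential delay on a fixed problem

In Section 4 the error moves from cell to cell. We now keep it at one state. The *star* has a hub $o$ and $M$ leaves. At the hub, the controller may loop at cost zero or move to any leaf at cost one. Each leaf returns to the hub at cost zero, so $J^*=0$.

A leaf with unusually long rollouts looks cheap and attracts the policy. The cost of visiting it then replenishes the estimate at the hub. The selection effect resembles the maximization bias of Thrun and Schwartz (1993), and the proof uses an exponential drift argument in the manner of Hajek (1982).

**Theorem 9.** *For every $N\ge1$ there is a star with at most $\exp(CN)$ states with the following property. If $\alpha\ge\alpha_0$, $N(x)\equiv N$ and $J_0\equiv1/\eta$, then with probability at least $1-\exp(-c/\eta)$,*

$$J_k(o)-J^*(o)\ge c/\eta\qquad\text{for all }k\le\exp(c/\eta).$$

*Proof.* Put $\kappa=(1-p)\lambda/4$ and $\zeta=\kappa(1-p)/80$. For a large integer $R$ depending only on $\lambda$ and $p$, let

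$$M=\lceil\lambda^{-NR}\rceil,\qquad y_-=\frac{1+\zeta}R,\qquad y_+=\frac{1+2\zeta}R\le\frac14 .$$

Define

$$\Phi=\frac{(TJ)(o)}{\alpha}=\min\Big\{J(o),\ \frac1\alpha+\min_{x\ne o}J(x)\Big\},\qquad\Psi=\min\{\Phi,y_+/\eta\}.$$

Let $I=1$ if the greedy policy visits a leaf, and $I=0$ otherwise. We show that whenever $\Phi\ge y_-/\eta$,

$$\Phi'+\kappa I'\ge\Psi+\kappa I+\xi_I,\tag{6}$$

where $\xi_0,\xi_1$ depend only on the new coin and lengths, and have means bounded below by a positive constant.

*Case $I=1$.* The numbers $A_\ell=(T_\mu^\ell J)(o)$ satisfy $A_0,A_1\ge\alpha\Psi$ and $A_{\ell+2}=1+\alpha^2A_\ell$. Since $\eta\Psi\le1/4$, we get $A_\ell\ge\alpha\Psi+1/2$ for all $\ell\ge2$. A rollout from a leaf returns $\alpha A_{\ell-1}\ge\alpha\Psi-1/4$. Therefore $\Phi'\ge\alpha\Psi+F_o(1)/2$, where $F_o(1)=0$ at a VI step. So (6) holds with

$$\xi_1=F_o(1)/2-y_+-\kappa.$$

Its mean is $\kappa-y_+$, which is at least $\kappa/2$ for large $R$.

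*Case $I=0$.* Now $\Phi=J(o)$, and $J'(x)=(1-\eta Z(x))\Phi$ at every state. Let $Z_{\max}$ be the largest value of $Z$ at a leaf. Then

$$\Phi'\ge\Psi-y_+Z(o)-(y_+Z_{\max}-1)^+.$$

Let $G$ be the event that the step is sampled, some leaf has all its lengths above $R$, and $Z(o)\le2/(1-\lambda)$. By the choice of $M$ and Markov's inequality, $\mathbb P(G)\ge(1-p)/4$. On $G$,

$$J'(o)-\min_{x\ne o}J'(x)\ge y_-\Big(z_R-\frac2{1-\lambda}\Big)>\frac1\alpha,$$

if $R$ is large and then $\alpha_0$ is close to one. Thus $I'=1$ on $G$, and (6) holds with

$$\xi_0=\kappa\mathbf 1_G-y_+Z(o)-(y_+Z_{\max}-1)^+.$$

To bound its mean, let $\bar L$ be the largest average length among the $M+1$ states. Then $Z(x)\le\bar L$ for all $x$. With $\theta_1=\log(1/\lambda)/(1+\zeta)$, Jensen's inequality gives

$$\mathbb E\exp(\theta_1\bar L)\le\big(\mathbb E\exp(\theta_1N\bar L)\big)^{1/N}\le3\lambda^{-R}\,\mathbb E\exp(\theta_1L)<\infty.\tag{7}$$

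Since $\lambda^{-R}=\exp(\theta_1(1+\zeta)R)$, the quantity $\mathbb E(\bar L-(1+\zeta)R)^+$ is bounded by a constant $C$ independent of $R$ and $N$. Also $y_+(1+\zeta)R-1\le5\zeta$. Hence, for large $R$,

$$\mathbb E\xi_0\ge\kappa(1-p)/4-5\zeta-C/R\ge\kappa(1-p)/8.$$

*The exit time.* Fix $R$. We have $|\xi_i|\le1+\bar L$, so (7) bounds an exponential moment of $|\xi_i|$ uniformly in $N$ and $\alpha$. The inequality $\exp(-y)\le1-y+y^2\exp|y|$ now gives a constant $\theta>0$ with $\mathbb E\exp(-\theta\xi_i)\le1$ for $i=0,1$.

Let $Y_k=\exp(-\theta(\Phi_k+\kappa I_k))$, and let $\tau$ be the first time that $\Phi_k<y_-/\eta$. On $\{k<\tau\}$, (6) gives

$$\mathbb E[Y_{k+1}\mid\text{past},\mu^k]\le Y_k+\exp(-\theta y_+/\eta).$$

Since $\Phi_0=1/\eta$, we obtain $\mathbb EY_{K\wedge\tau}\le(K+1)\exp(-\theta y_+/\eta)$. Markov's inequality then gives

$$\mathbb P(\tau\le K)\le(K+1)\exp\Big(\theta\kappa-\frac{\theta\zeta}{R\eta}\Big).$$

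Before time $\tau$ we have $J_k(o)\ge\Phi_k\ge1/(R\eta)$. Taking $K=\lfloor\exp(c/\eta)\rfloor$ with $c$ small finishes the proof. ∎

**Remark.** Here $TJ_0\le J_0$, so exact $\lambda$-PIR reaches error $c/\eta$ in $O(1/\eta)$ iterations. The order of the exponent in Theorem 9 is best possible. If the costs lie in $[0,1]$ and $0\le J_0\le1/\eta$, then all iterates of (1) lie in $[0,1/\eta]$. A run of $j=O(1/\eta)$ VI steps then brings the error below $c/\eta$, and the expected wait for such a run is at most $jp^{-j}$.

## 6. Conclusions

The convergence of $\lambda$-PIR regardless of the number of states does not survive independent sampling of rollout lengths, even for deterministic systems and a lookup table. For fixed $\lambda$ and $p$ and $\alpha$ close to one, stability uniformly in $n$ costs $\Theta((1-\alpha)^{-2}\log n)$ rollouts per state. Sharing the lengths across states removes this cost. We have not determined the leading constant, nor whether the quadratic dependence on the horizon already occurs with polynomially many states.
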